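\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{defi}{Definition}
\newtheorem{teo}{Theorem}
\newtheorem{propi}[teo]{Proposition}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\B}{\boldsymbol}
\newcommand{\C}{\mathcal{C}}

\title{\bf Expert Committees in Classification Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group sorts $m$ objects into $p$ categories, all of which must be used.
A committee holds a \emph{right} if, by agreeing, it can confine a given object to a given set of categories.
For committees of at most $r\leq m-p+1$ members, we characterise the systems of rights that a unanimous aggregator can respect, and show that it suffices to inspect $\max\{2,r^2\}$ rights at a time.
This covers rights held by single individuals for all $m\geq p\geq 2$, and contains Fioravanti's impossibility of Unanimity and Minimal Expertise as a special case.
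The number of rights to be inspected cannot be lowered in general.
With committees of $m-p+2$ members no bound independent of $p$ exists, and the problem becomes coNP-complete.
\end{abstract}

\section{Introduction}

A group that sorts objects into categories, and must use every category, will often want to leave some decisions to the members who know most about them.
Think of a hospital board that distributes new doctors among wards, each of which needs at least one.
A supervisor may be entitled to keep her trainee out of surgery, and a panel of examiners may be entitled to send a candidate to one of two intensive care wards.
The board also wants to follow any placement on which all its members agree.
Which entitlements can it grant?

The model for this question is due to \citet{maniquet}.
They prove that, with three or more categories, an aggregator is dictatorial if it follows unanimous opinions (Unanimity) and treats each object on its own (Independence).
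\citet{cailloux} relax Unanimity, \citet{filmus} obtains a quantitative version, and \citet{multiple} let society place an object in several categories.
These results keep Independence.
The main theorem of \citet{fioravanti} drops it and gives a counterpart of the liberal paradox of \citet{sen}.
It says that no unanimous aggregator lets two individuals each decide, for an object of their own, whether it belongs to a specified category.
That theorem rules out one pattern of entitlements, held by two individuals.

Rights have also been studied in more abstract models.
\citet{dietrich} give conditions under which the rights of two individuals or subgroups clash with unanimity in judgment aggregation, and conditions under which the clash is avoided.
The closest general result is that of \citet{kretz}.
He shows that rights on a property space are consistent exactly when the groups entitled to any minimally inconsistent combination of properties have a common member \citep[see also the intersection property of][]{nehring}.
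The idea of describing a conflict by the absence of a common member comes from this literature.
The general condition, however, ranges over all minimally inconsistent combinations, and for classifications these can be arbitrarily large.

We determine when a few rights are enough to witness every conflict, and what the witnesses are.
Our rights allow a committee to confine one object to a set of categories, and every form of decisiveness in \citet{fioravanti} is a combination of such rights.
Suppose there are $m$ objects and $p$ categories, and that committees have at most $r$ members.
If $r\leq m-p+1$, a system of rights is compatible with Unanimity if, and only if, it avoids two explicit kinds of conflict, and only sets of at most $\max\{2,r^2\}$ rights need to be examined.
For rights of single individuals this gives a test on pairs of rights, valid for all $m\geq p\geq 2$.
It follows that under Unanimity a \emph{single} expert in Fioravanti's sense must sit on every committee that holds any right at all.
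The restriction on $r$ is exact: with committees of $m-p+2$ members, the smallest incompatible subsystem can be arbitrarily large as $p$ grows, and compatibility is coNP-complete.

Section~\ref{basic} sets up the model and defines rights and conflicts.
Section~\ref{results} states and proves the results, and Section~\ref{remarks} summarises them.

\section{Basic Notions and Axioms}\label{basic}

There is a set $N=\{1,\ldots,n\}$ of $n\geq2$ individuals, a set $X$ of $m$ objects and a set $P$ of $p$ categories, where $m\geq p\geq 2$.
Throughout, we write
\[
d=m-p .
\]
A \emph{classification} is a surjection $c:X\to P$, and $\C$ is the set of classifications.
A \emph{problem} is a list $\B{c}=(c_1,\ldots,c_n)\in\C^N$, and a \emph{classification aggregation function} (CAF) is a map $\alpha:\C^N\to\C$.

\begin{defi}[Unanimity]
A CAF $\alpha$ is \emph{unanimous} if $\alpha(\B{c})(x)=t$ whenever $c_i(x)=t$ for every $i\in N$.
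\end{defi}

A \emph{right} is a triple $(G,x,S)$ made of a nonempty \emph{committee} $G\subseteq N$, an object $x$, and a \emph{range} $S$ with $\emptyset\neq S\subsetneq P$.
It is \emph{exercised} at $\B{c}$ if $c_i(x)\in S$ for all $i\in G$.
A CAF $\alpha$ \emph{respects} the right if $\alpha(\B{c})(x)\in S$ at every problem where it is exercised.
A \emph{system} is a set of rights.

\begin{defi}[Compatibility]
A system is \emph{compatible} if some unanimous CAF respects all of its rights.
\end{defi}

We write $(i,x,S)$ for $(\{i\},x,S)$.
In the terminology of \citet{fioravanti}, individual $i$ is
\begin{itemize}
\item \emph{minimally semi-decisive} over $(x,t)$ if $(i,x,\{t\})$ is respected;
\item \emph{minimally decisive} over $(x,t)$ if $(i,x,\{t\})$ and $(i,x,P\setminus\{t\})$ are respected;
\item \emph{decisive} over $x$ if $(i,x,\{t\})$ is respected for every $t$;
\item \emph{categorically decisive} over $t$ if $(i,x,P\setminus\{t\})$ is respected for every $x$.
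\end{itemize}
His axiom of \emph{Minimal Expertise} asks for two individuals who are minimally decisive over pairs with different objects.

We now describe the obstacles to compatibility.
A right $(G,x,S)$ \emph{excludes} the pairs $(x,t)$ with $t\notin S$.
For a system $Q$, let $Q_y$ be the set of its rights on object $y$, and let $K(Q)$ be the intersection of its committees.

Given nonempty sets $Y\subseteq X$ and $T\subseteq P$, a \emph{blockade} of $Y\times T$ is an inclusion-minimal system whose rights together exclude every pair in $Y\times T$.
By minimality, each right in a blockade has a \emph{private pair}, that is, a pair in $Y\times T$ excluded by this right and by no other right of the blockade.
If $Q$ is a blockade of $Y\times T$ and $\emptyset\neq Y'\subseteq Y$, then $\bigcup_{y\in Y'}Q_y$ is a blockade of $Y'\times T$.

A system $Q$ is \emph{coherent} if, for every individual $i$ and object $y$, some category lies in the ranges of all the rights in $Q_y$ whose committees contain $i$.
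Rights exercised at the same problem form a coherent system, and subsets of coherent systems are coherent.

\begin{defi}[Conflicts]
Let $Q$ be a system with $K(Q)=\emptyset$.
\begin{itemize}
\item $Q$ is a \emph{blockade conflict} if it is a coherent blockade of some $Y\times T$ with $|Y|\leq d+1$.
\item $Q$ is an \emph{overlap conflict} if it consists of $d+2$ rights on distinct objects, some category lies in none of their ranges, and some category lies in the ranges of at least two of them.
\end{itemize}
A \emph{conflict} is a system of either kind.
\end{defi}

\section{Results}\label{results}

Our main result says that, when committees are small relative to the surplus $d$ of objects, conflicts are the only obstacles and can always be found among a few rights.

\begin{teo}\label{main}
Let $m\geq p\geq 2$ and $1\leq r\leq m-p+1$, and let $R$ be a system whose committees have at most $r$ members.
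The following are equivalent.
\begin{enumerate}
\item[(a)] $R$ is compatible.
\item[(b)] $R$ contains no conflict.
\item[(c)] Every subset of $R$ with at most $\max\{2,r^2\}$ rights is compatible.
\end{enumerate}
\end{teo}

\begin{proof}
Clearly (a) implies (c).
Step 1 shows that conflicts are incompatible, so (a) implies (b).
Steps 2 to 4 show that an incompatible $R$ contains a conflict with at most $\max\{2,r^2\}$ rights, so each of (b) and (c) implies (a).
Steps 1 and 2 do not use the bound on the size of the committees.

\medskip\noindent\emph{Step 1: conflicts are incompatible.}
Let $Q$ be a blockade conflict for $Y\times T$.
For each $i\in N$, choose a right $\rho_i\in Q$ whose committee omits $i$, and a private pair $(y_i,t_i)$ of $\rho_i$.
Since $|X\setminus Y|\geq p-1$, we can split $X\setminus Y$ into sets $Z$ and $A$ with $|Z|=|T|-1$ and $|A|\geq p-|T|$.

Individual $i$ puts $y_i$ into $t_i$, puts each other object of $Y$ into a category provided by coherence, and maps $Z$ bijectively onto $T\setminus\{t_i\}$.
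If $T\neq P$, all individuals use the same surjection from $A$ onto $P\setminus T$.
If $T=P$, they classify $A$ arbitrarily.
Every report is surjective.
Every right in $Q$ is exercised, because $t_i$ lies in the range of each right of $Q_{y_i}$ other than $\rho_i$.

A CAF that respects $Q$ therefore puts no object of $Y$ into $T$.
This is absurd if $T=P$.
Otherwise Unanimity keeps $A$ out of $T$ as well, and the $|T|-1$ objects of $Z$ cannot fill the categories of $T$.

Now let $Q$ be an overlap conflict on a set $Y$ of $d+2$ objects.
Let $t$ lie in none of its ranges and $s$ in at least two.
For each $y\in Y$ choose $s_y$ in the range of the right on $y$, with $s_y=s$ for at least two objects.
Each individual picks one right whose committee omits her, puts its object into $t$, and puts every other $y\in Y$ into $s_y$.
She thus uses both $s$ and $t$.
All individuals map the remaining $p-2$ objects onto $P\setminus\{s,t\}$ by the same bijection.
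Every right in $Q$ is exercised, so these rights and Unanimity leave $t$ empty.\footnote{For $d=0$ this is the exchange of two objects used in the proof of Theorem 1 of \citet{fioravanti}.}

\medskip\noindent\emph{Step 2: a counting condition.}
Fix a problem $\B{c}$.
If all individuals put $x$ into the same category $t$, let $L(x)=\{t\}$; in this case $t$ lies in the range of every exercised right on $x$.
Otherwise, let $L(x)$ be the intersection of the ranges of the exercised rights of $R$ on $x$, with $L(x)=P$ if there are none.
A CAF can be defined separately at each problem.
Hence $R$ is compatible exactly when, at every problem, some classification sends each $x$ into $L(x)$.

Such a classification exists if, and only if, every $L(x)$ is nonempty and we can assign to the categories $t$ distinct objects $x$ with $t\in L(x)$.
By the theorem of \citet{hall}, the latter is possible exactly when each nonempty $T\subseteq P$ meets $L(x)$ for at least $|T|$ objects $x$.
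Given $T$, split the objects with $L(x)\cap T=\emptyset$ into the set $W$ of those that are classified unanimously and the set $Y$ of the others.
Hall's condition for $T$ reads
\begin{equation}\label{hall}
|W|+|Y|\leq m-|T|.
\end{equation}

\begin{claim}
Let $Y$ be the disjoint union of $Y_1,\ldots,Y_q$, let $U_1,\ldots,U_q$ be pairwise disjoint subsets of $P\setminus T$, and let $J_1,\ldots,J_q\subseteq N$.
Suppose that $c_i(Y_h)\subseteq U_h$ whenever $i\in J_h$, and that any $d+1$ or fewer of the sets $J_h$ have a common member.
Then \eqref{hall} holds.
\end{claim}

To prove the Claim, let $U_0\subseteq P\setminus T$ be the set of categories into which the objects of $W$ are unanimously put, and define
\[
w_0=|W|-|U_0|\geq 0,\qquad w_h=|Y_h|-|U_h\setminus U_0|\quad(1\leq h\leq q).
\]
If \eqref{hall} fails, then
\[
w_0+w_1+\cdots+w_q\geq |W|+|Y|-(p-|T|)\geq d+1 .
\]
Let $H$ consist of all the indices $h\geq1$ with $w_h>0$ if there are at most $d+1$ of them, and of any $d+1$ of them otherwise.
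In both cases $w_0+\sum_{h\in H}w_h\geq d+1$.
Take $i\in\bigcap_{h\in H}J_h$, or any $i$ if $H$ is empty.
She maps $A=W\cup\bigcup_{h\in H}Y_h$ into $U_0\cup\bigcup_{h\in H}U_h$, a set of at most $|A|-d-1$ categories.
So $c_i$ uses at most $m-d-1=p-1$ categories.
This contradiction proves the Claim.

\medskip\noindent\emph{Step 3: finding a conflict.}
We use a standard fact about intersections.
\begin{itemize}
\item[$(*)$] Suppose that $k\geq2$ sets, each with at most $r$ elements, have an empty intersection, while any $k-1$ of them have a common element.
Then $k\leq r+1$.
If $k=r+1$, they are the $r$-element subsets of a set of size $r+1$.
\end{itemize}
Indeed, for each set choose an element common to all the others.
These $k$ elements are distinct, and each set contains $k-1$ of them.

Suppose that $R$ is incompatible and contains no blockade conflict.
We show that it contains an overlap conflict with $r+1\leq\max\{2,r^2\}$ rights.
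Fix a problem at which no classification sends each $x$ into $L(x)$.

If some $L(y)$ were empty, the exercised rights would contain a blockade of $\{y\}\times P$.
Its committees would have no common member $i$, as the pair $(y,c_i(y))$ would not be excluded.
It would thus be a blockade conflict.
So every $L(y)$ is nonempty, and \eqref{hall} fails for some $T$.

No individual puts more than $m-|T|$ objects outside $T$.
In particular $Y\neq\emptyset$.
Choose a blockade $Q$ of $Y\times T$ among the exercised rights, and write $K_y=K(Q_y)$ for $y\in Y$.
Every member of $K_y$ puts $y$ outside $T$, so the failure of \eqref{hall} gives $\bigcap_{y\in Y}K_y=\emptyset$.
On the other hand, as there is no blockade conflict,
\begin{equation}\label{inter}
\text{any $d+1$ or fewer of the sets $K_y$ have a common member.}
\end{equation}
A minimal subfamily of the $K_y$ with empty intersection therefore has at least $d+2\geq r+1$ members.
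By $(*)$, we have $r=d+1$, and there is a set $V$ of $r+1$ individuals whose $r$-element subsets all occur among the $K_y$.

We deduce the following two statements.
\begin{enumerate}
\item[(i)] Every $K_y$ has $r$ members, so it is the committee of each right in $Q_y$.
\item[(ii)] If $K_y\neq K_z$, then $y$ and $z$ belong to a set $Y^*\subseteq Y$ of $r+1$ objects with $\bigcap_{x\in Y^*}K_x=\emptyset$.
\end{enumerate}
If $r=1$, every $K_y$ is a singleton by \eqref{inter}, and both statements follow.
If $r\geq 2$, each two-element subset of $V$ is the intersection of $r-1$ of the $r$-element subsets of $V$.
By \eqref{inter}, it meets every $K_y$.
So each $K_y$ omits at most one element of $V$, and is therefore an $r$-element subset of $V$.
This gives (i).
For (ii), add to $y$ and $z$ one object for each of the other $r-1$ such subsets.

Fix $t\in T$, and for each $y\in Y$ choose $(K_y,y,S_y)\in Q_y$ with $t\notin S_y$.
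Let $J_1,\ldots,J_q$ be the distinct sets among the $K_y$, and put
\[
Y_h=\{y\in Y: K_y=J_h\},\qquad U_h=\bigcup_{y\in Y_h}(S_y\setminus T).
\]
Members of $J_h$ map $Y_h$ into $U_h$.
Since \eqref{inter} holds and \eqref{hall} fails, the Claim shows that the $U_h$ are not pairwise disjoint.
So there are $y,z\in Y$ with $K_y\neq K_z$ and $S_y\cap S_z\neq\emptyset$.
With $Y^*$ as in (ii), the $r+1=d+2$ rights $(K_x,x,S_x)$, $x\in Y^*$, form an overlap conflict.

\medskip\noindent\emph{Step 4: making a blockade conflict small.}
Suppose finally that $R$ contains a blockade conflict.
Choose one, $Q$, together with its set $Y\times T$, so that $|Y|+|T|$ is as small as possible.
We find a conflict with at most $\max\{r+1,r^2\}=\max\{2,r^2\}$ rights.
Write $K_y=K(Q_y)$ again.
Different rights have different private pairs, so $|Q_y|\leq|T|$.

Assume first that $|Y|\geq r+1$.
By the choice of $Q$, any $|Y|-1$ of the sets $K_y$ have a common member.
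By $(*)$, we have $|Y|=r+1$, and each $K_y$ has $r$ members and so is the committee of every right in $Q_y$.
Fix $t\in T$ and keep, for each $y\in Y$, one right that excludes $(y,t)$.
This is a blockade conflict with $r+1$ rights.

Assume now that $|Y|\leq r$.
If every $Q_y$ has at most $r$ rights, then $|Q|\leq r^2$ and we are done.
Otherwise $|T|\geq|Q_z|\geq r+1$ for some $z\in Y$.
For each $t\in T$, choose within $Q$ a blockade of $Y\times(T\setminus\{t\})$.
It contains every right of $Q$ that has a private pair outside $Y\times\{t\}$.
By the choice of $Q$, its committees have a common member $b_t$.
The individuals $b_t$ are distinct, since $b_t=b_{t'}$ with $t\neq t'$ would give a member of $K(Q)$.

A right with a private pair in $Y\times\{t\}$ has a committee that contains $\{b_{t'}:t'\neq t\}$.
Hence $|T|=r+1$, and that committee equals $\{b_{t'}:t'\neq t\}$.
It follows that $Q_z$ has exactly $r+1$ rights, and that each pair in $\{z\}\times T$ is private to one of them.
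Thus $K(Q_z)=\emptyset$, and $Q_z$ is a blockade conflict with $r+1$ rights.
\end{proof}

\begin{rem}\label{algo}
For fixed $r$, Theorem~\ref{main} decides compatibility in polynomial time whenever $r\leq m-p+1$.
We test whether some set $Q$ of at most $\max\{2,r^2\}$ rights is a conflict.
For a blockade conflict, $Y$ must be the set of objects of $Q$.
We may take $T$ to be the set of all categories that $Q$ excludes at every object of $Y$, because enlarging $T$ preserves private pairs.
When the system is compatible, Step 2 computes a suitable outcome at each problem with one bipartite matching.
\end{rem}

For rights of single individuals the hypothesis $r\leq m-p+1$ always holds, and the characterisation takes a simple form.

\begin{propi}\label{indiv}
Let $m\geq p\geq2$.
A system of rights held by single individuals is compatible if, and only if, any two of its rights $(i,x,S)$ and $(j,y,S')$ with $i\neq j$ satisfy the following.
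\begin{enumerate}
\item[(a)] If $x=y$, then $S\subseteq S'$ or $S'\subseteq S$.
\item[(b)] If $x\neq y$ and $m>p$, then $S\cup S'=P$.
\item[(c)] If $x\neq y$ and $m=p$, then $S\cup S'=P$ or $S\cap S'=\emptyset$.
\end{enumerate}
\end{propi}

\begin{proof}
By Theorem~\ref{main} with $r=1$, the system is compatible exactly when it contains no conflict with at most two rights.
Such a conflict must consist of two rights with different holders.
Any two rights with different holders are coherent, and their committees have no common member.

If $x=y$, they cannot form an overlap conflict.
They form a blockade exactly when each excludes a pair that the other does not, that is, when neither range contains the other.
If $x\neq y$, they form a blockade conflict exactly when $d\geq1$ and $S\cup S'\neq P$.
They form an overlap conflict exactly when $d=0$, $S\cup S'\neq P$ and $S\cap S'\neq\emptyset$.
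\end{proof}

\begin{rem}\label{semi}
By Proposition~\ref{indiv}, a unanimous CAF can make two individuals minimally semi-decisive over $(x,t)$ and $(y,t')$, with $x\neq y$, if and only if $t\neq t'$ and either $m=p$ or $p=2$.
So for $m>p\geq3$ semi-decisiveness is already enough for an impossibility.
This corrects Remark 1 of \citet{fioravanti}, which proposes such a CAF for $t\neq t'$, and also for $t=t'$ when $m>p$.
For instance, let $1$ and $2$ be minimally semi-decisive over $(x_1,t_1)$ and $(x_2,t_2)$, and take the following problem, where each column is a report.
\begin{center}
\begin{tabular}{c|cc}
$\B{c}$ & $1$ & $N\setminus\{1\}$\\ \hline
$t_1$ & $x_1,x_3$ & $x_3$\\
$t_2$ & $x_4$ & $x_2,x_4$\\
$t_3$ & $x_2$ & $x_1$
\end{tabular}
\end{center}
The two rights and Unanimity send $x_1,x_3$ to $t_1$ and $x_2,x_4$ to $t_2$, and nothing is left for $t_3$.
\end{rem}

Theorem 1 of \citet{fioravanti} says that, under Unanimity, a minimally decisive individual leaves no room for a second one on another object.
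In fact she leaves no room for any right in which she has no say, whatever the size of its committee.

\begin{propi}\label{one}
Let $m\geq p\geq2$, and let $\alpha$ be a unanimous CAF under which $i$ is minimally decisive over some pair $(x,t)$.
Then $i$ belongs to the committee of every right that $\alpha$ respects.
In particular, $\alpha$ violates Minimal Expertise.
\end{propi}

\begin{proof}
Suppose that $\alpha$ respects $(G,y,S)$ and $i\notin G$.
Restrict $\alpha$ to the problems where everyone other than $i$ gives the same report.
This yields a unanimous CAF for two individuals that respects $(1,x,\{t\})$, $(1,x,P\setminus\{t\})$ and $(2,y,S)$.
We apply Proposition~\ref{indiv}, recalling that $\emptyset\neq S\neq P$.
If $y=x$, comparing $S$ with $\{t\}$ gives $t\in S$, while comparing it with $P\setminus\{t\}$ gives $t\notin S$.
If $y\neq x$, the first comparison gives $t\notin S$ and the second gives $t\in S$.
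Both cases are contradictory.
\end{proof}

We next ask whether the two bounds in Theorem~\ref{main} can be improved.
For $r=1$ pairs of rights must be inspected, since a single right is respected by the dictatorship of its holder.
For larger committees the quadratic bound is attained.

\begin{propi}\label{square}
Let $2\leq r\leq\min\{n,\,p-1,\,m-p+1\}$.
There is an incompatible system of $r^2$ rights, with committees of at most $r$ members, all of whose proper subsets are compatible.
\end{propi}

\begin{proof}
Take $V=\{1,\ldots,r\}$, a set $Y=\{y_1,\ldots,y_r\}$ of $r$ objects and a set $T=\{t_1,\ldots,t_r\}$ of $r$ categories.
Let $R$ consist of the rights $\rho_{ab}=(G_{ab},y_a,P\setminus\{t_b\})$ for $a,b\in V$, where $G_{aa}=V\setminus\{a\}$ and $G_{ab}=V$ if $a\neq b$.
The right $\rho_{ab}$ excludes only $(y_a,t_b)$, so $R$ is a blockade of $Y\times T$.
It is coherent because $T\neq P$, and $K(R)=\emptyset$.
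Hence $R$ is a conflict.

Any conflict $Q\subseteq R$ contains every $\rho_{aa}$, since no other committee omits $a$.
The ranges of $\rho_{11}$ and $\rho_{22}$ cover $P$, so $Q$ is not an overlap conflict.
Thus $Q$ is a blockade of some $Y'\times T'$ that contains every pair $(y_a,t_a)$.
Then $Y\times T\subseteq Y'\times T'$, which forces $Q=R$.
Theorem~\ref{main} completes the proof.
\end{proof}

The last result shows that allowing one more committee member changes the nature of the problem.

\begin{teo}\label{hard}
Fix $d\geq0$, and consider systems with $m=p+d$, with $n=d+3$, and with committees of $d+2$ members.
\begin{enumerate}
\item[(a)] For every $k$ there is such a system, for some $p$, that is incompatible although all its subsets with at most $k$ rights are compatible.
\item[(b)] With $p$ part of the input, deciding whether such a system is compatible is coNP-complete.
\end{enumerate}
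\end{teo}

\begin{proof}
Let $\Gamma$ be a simple graph with two distinct vertices $a$ and $b$.
Let each edge $e$ have a colour $\kappa(e)$, with edges of the same colour disjoint.
A path is \emph{rainbow} if its edges have distinct colours.

We build a system from $\Gamma$.
The categories are the vertices of $\Gamma$, a category $t^*$, and categories $u_j$ for $4\leq j\leq d+3$.
The objects are the colours, two objects $x_1$ and $x_2$, and objects $x_j$ for $4\leq j\leq d+3$.
Further objects or categories, mentioned in no right, are added in any way that makes $m=p+d$.
Write $G_j=N\setminus\{j\}$, and regard an edge as a set of two categories.
The system $R_\Gamma$ consists of
\begin{gather*}
(G_1,x_1,\{a\}),\qquad (G_2,x_2,\{b\}),\qquad (G_3,\kappa(e),e)\ \text{ for each edge } e,\\
(G_j,x_j,\{u_j\})\ \text{ for } 4\leq j\leq d+3 .
\end{gather*}
We show that $R_\Gamma$ is incompatible if, and only if, $\Gamma$ has a rainbow path from $a$ to $b$.

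Let $a=v_0,v_1,\ldots,v_\ell=b$ be a rainbow path, and let $y_h$ be the colour of $\{v_{h-1},v_h\}$.
Consider the reports below, where each entry is the category that an individual gives to an object.
\begin{center}
\begin{tabular}{c|cccc}
$\B{c}$ & $1$ & $2$ & $3$ & $j\geq4$\\ \hline
$x_1$ & $t^*$ & $v_0$ & $v_0$ & $v_0$\\
$y_1$ & $v_0$ & $v_1$ & $t^*$ & $v_1$\\
$y_h$, $2\leq h\leq \ell$ & $v_{h-1}$ & $v_h$ & $v_{h-1}$ & $v_h$\\
$x_2$ & $v_\ell$ & $t^*$ & $v_\ell$ & $v_\ell$
\end{tabular}
\end{center}
For $j\geq4$, individual $j$ puts $x_j$ into $t^*$, and everyone else puts it into $u_j$.
There remain $m-(\ell+2)-d=p-\ell-2$ objects.
All individuals map them onto $P\setminus\{v_0,\ldots,v_\ell,t^*\}$ by the same bijection.
Every report is surjective.
Each object is kept out of $t^*$ by an exercised right or by Unanimity, so $R_\Gamma$ is incompatible.

Suppose instead that there is no rainbow path from $a$ to $b$.
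Fix a problem, and use the notation of Step 2 in the proof of Theorem~\ref{main}.
Rights on the same object have the same committee and disjoint ranges, so at most one of them is exercised.
Hence every $L(x)$ is nonempty, and the edges whose rights are exercised have distinct colours.
Let $D_1$ be the set of vertices reachable from $a$ along these edges, and let $D_2$ be the set of the other vertices.
Then $b\in D_2$.
Put $D_j=\{u_j\}$ for $j\geq4$.

Fix a nonempty $T\subseteq P$.
For $y\in Y$, the set $L(y)$ is the range of the exercised right on $y$.
It lies in exactly one of the $d+2$ disjoint sets $D_h$, where $h\in N\setminus\{3\}$.
Define
\begin{gather*}
Y_h=\{y\in Y:L(y)\subseteq D_h\},\qquad U_h=D_h\setminus T,\\
J_1=N\setminus\{1,3\},\qquad J_2=N\setminus\{2,3\},\qquad J_j=G_j\quad(j\geq4).
\end{gather*}
A member of $J_h$ sits on the committee of the exercised right on each $y\in Y_h$, so she maps $Y_h$ into $U_h$.
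Any choice of at most $d+1$ indices leaves out some $h\in N\setminus\{3\}$, and individual $h$ belongs to $J_{h'}$ for every $h'\neq h$.
By the Claim, \eqref{hall} holds.
Thus $R_\Gamma$ is compatible.

For (a), let $\Gamma$ be a path from $a$ to $b$ with $k+1$ edges of distinct colours.
Then $R_\Gamma$ is incompatible.
A subset with at most $k$ rights misses the right of some edge.
It is therefore contained in the system built, with the same objects and categories, from $\Gamma$ without that edge.
That system is compatible.

For (b), a problem at which no classification sends each $x$ into $L(x)$ certifies incompatibility, and the certificate can be checked by bipartite matching.
So compatibility is in coNP.
\citet[Theorem 2.3 of the arXiv version]{rainbow} prove that it is NP-complete to decide whether two given vertices of an edge-coloured graph are joined by a rainbow path.
Replace each edge of such a graph by a path of three edges, giving the old colour to the middle one and a new colour of its own to each outer one.
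This preserves the answer and makes edges of the same colour disjoint.
Since $R_\Gamma$ can be built in polynomial time, compatibility is coNP-hard.
\end{proof}

\section{Final Remarks}\label{remarks}

The clash between Unanimity and Minimal Expertise is one case of a pattern governed by the surplus $m-p$ of objects over categories.
While committees have at most $m-p+1$ members, every incompatibility can be traced to a conflict whose size does not depend on the numbers of individuals, objects or categories.
For larger committees, avoiding conflicts is still necessary, but by Theorem~\ref{hard} no test of bounded subsystems suffices, and there is no polynomial test unless $\mathrm{P}=\mathrm{NP}$.
Table~\ref{summary} collects these findings.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|c|c}
Committee size bound & Rights to inspect together & Deciding compatibility\\ \hline
$r=1$ & $2$ (Prop.~\ref{indiv}) & Polynomial (Rem.~\ref{algo})\\
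$2\leq r\leq m-p+1$ & $r^2$ (Thm.~\ref{main}, Prop.~\ref{square}) & Polynomial (Rem.~\ref{algo})\\
$r\geq m-p+2$ & Unbounded (Thm.~\ref{hard}) & coNP-complete (Thm.~\ref{hard})
\end{tabular}
\caption{The worst case for fixed $r$ and $m-p$, as $n$ and $p$ vary.}
\label{summary}
\end{table}

Each right studied here concerns one object, and is exercised by reporting a category in the range that it protects.
Rights that link several objects, such as the right to keep two doctors in the same ward, are not covered by our results.

\end{document}
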